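# How Local Is GLIME? Sharp Limits on the Features an Explanation Can Single Out

Claude

*Autonomous unpublished manuscript*

## Abstract

LIME and its generalization GLIME explain a prediction by reporting the $K$ features with the largest attributions. The purpose of a local method is that these features can change with the input. We ask how far they can change. Let $\Lambda(N)$ be the squared attribution missed by the best fixed list of $NK$ features, in the worst case over all bounded models and all dimensions. For i.i.d. features and coordinatewise samplers, we determine exactly when $\Lambda(N)\to0$, and we identify its decay exponent as a one-feature hypercontractivity constant. On Gaussian data, the four GLIME samplers are strictly ordered. GLIME-Gauss is the least local, with $\Lambda(N)\asymp N^{-\gamma}(\log N)^{(1+\gamma)/2}$ and $\gamma=\sigma^2/(2+\sigma^2)$. GLIME-Laplace has a smaller positive exponent, GLIME-Uniform has $\Lambda(N)\asymp(\log N)^{-1/2}$, and for LIME there is no decay. The Gaussian upper bound extends, up to a logarithm, to dependent data satisfying a log-Sobolev inequality.

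## 1 Introduction

Can two loan applicants be given unrelated reasons for their decisions? Can a million? Or must their explanations draw on one short list of features, however complicated the model is? If such a list always exists, the explainer has a limited ability to discover that a feature matters for only a few people.

LIME [1] fits a linear model to predictions on masked copies of an input. Tan, Tian and Li [2] observe that these copies lie far from the input, and argue that LIME is therefore non-local. Their framework, GLIME, makes the sampling distribution a design choice. It contains an equivalent of LIME, called GLIME-Binomial, and three additive samplers: GLIME-Gauss, GLIME-Laplace and GLIME-Uniform. They compare the additive samplers experimentally at equal variance.

Distance describes the samples. We study the locality of the resulting *explanations*: how long must an input-independent list be if the top-$K$ features outside it are to carry squared attribution at most $\epsilon$? The model is arbitrary, and its explanations need not be sparse or faithful. Table 1 gives the answer for standard Gaussian features.

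| Sampler | Missed by a list of $NK$ features | List length needed |
|---|---|---|
| GLIME-Gauss | $\asymp N^{-\frac{\sigma^2}{2+\sigma^2}}(\log N)^{\frac{1+\sigma^2}{2+\sigma^2}}$ | $K\epsilon^{-1-2/\sigma^2+o(1)}$ |
| GLIME-Laplace | $N^{-\gamma+o(1)}$, $0<\gamma<\frac{\sigma^2}{2+\sigma^2}$ | $K\epsilon^{-1/\gamma+o(1)}$ |
| GLIME-Uniform | $\asymp(\log N)^{-1/2}$ | $K\exp(\Theta(\epsilon^{-2}))$ |
| GLIME-Binomial (LIME) | $\asymp1$ | unbounded |

*Table 1: Worst case over models, dimensions and $K$, at fixed $\sigma$.*

In this sense LIME is the most local of the four methods. Our contributions are as follows.

- We give a necessary and sufficient one-feature condition for a dimension-free list to exist, and find the exact decay exponent for every sampler (Theorem 3.2).
- We prove the rates in Table 1, and show that Gaussian noise is the unique least local additive noise of a given variance on Gaussian data (Theorem 4.1).
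- For GLIME-Gauss, which on raw features is SmoothGrad [3], we replace independence by a log-Sobolev inequality and prove a converse (Theorem 4.2).
- We deduce that, on stationary data of this kind, SmoothGrad maps of translation-invariant models must be diffuse (Corollary 4.3).

## 2 Preliminary

### 2.1 Notations

The input is $\mathbf x=(x_1,\dots,x_d)$ and a perturbed sample is $\mathbf z$. Except in Section 4.2, the pairs $(x_i,z_i)$ are independent copies of a pair $(X,Z)$ with values in standard Borel spaces. A *model* is any measurable function $f$ with values in $[0,1]$.

We write $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|$ for the $L^2$ norm or $L^2$ operator norm, and $\varphi$ for the standard normal density. Positive constants $c,C$, including those implicit in $\asymp$, may depend on the sampler and the law of $X$. They never depend on $d,f,K$ or $N$. An *input event* is an event determined by $\mathbf x$ and by auxiliary randomness independent of $(\mathbf x,\mathbf z)$.

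### 2.2 A brief introduction to GLIME

**Sample generation.** Let $\xi=\xi(X,Z)$ be the standardized regressor of one feature. We assume that $\xi$ is independent of $X$ and has mean zero, variance one and finite moments of all orders. This covers the samplers of [2].

- The additive samplers use $Z=X+\sigma\xi$, with $\xi$ Gaussian, Laplace or uniform.
- GLIME-Binomial keeps $Z=X$ with probability $p=1/(1+e^{-1/\sigma^2})$. Otherwise $Z$ is a fixed reference value, which we assume $X$ takes with probability zero. Here $\xi=(\mathbf 1_{Z=X}-p)/\sqrt{p(1-p)}$.

**Feature attributions.** We fit an intercept and work in the large-sample limit, where the usual ridge penalty vanishes. Given $\mathbf x$, the $\xi_i$ are centered and orthonormal. The regression coefficients therefore satisfy

$$w_i(\mathbf x)=\mathbb E[\xi_if(\mathbf z)\mid\mathbf x],\qquad \sum_iw_i(\mathbf x)^2\le\tfrac14 .$$

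These are the GLIME attributions up to a common scale. Deleting feature $i$ from the surrogate raises its local squared error by exactly $w_i^2$, which we call the *energy* of the feature.

### 2.3 LIME can single out any feature

Suppose $X$ has no atoms. Choose a set $B$ that excludes the reference and has $\mathbb P(X\in B)=1/d$. Let $f(\mathbf z)=\max_i\mathbf 1_B(z_i)$.

With probability at least $1/e$, exactly one $x_i$ lies in $B$. LIME then fits the model perfectly and gives that feature energy $p(1-p)$. The feature is uniform over $\{1,\dots,d\}$, so any list of $o(d)$ features almost always misses it. We will see that on Gaussian data no model makes any of the three additive samplers behave this way.

## 3 A general measure of locality

### 3.1 The definition of the locality profile

Let $S_K(\mathbf x)$ index the $K\le d$ largest values of $|w_i(\mathbf x)|$, with ties broken uniformly at random. For $N\ge1$, define

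$$\Lambda_K(N)=\sup_{d,f}\ \min_{|J|\le NK}\ \mathbb E\sum_{i\in S_K(\mathbf x)\setminus J}w_i(\mathbf x)^2,\qquad \Lambda(N)=\sup_K\Lambda_K(N).$$

The list $J$ may depend on the model but not on the input. We call $\Lambda$ the *locality profile*. Faster decay means a less local explainer.

All our upper bounds use the list of frequently reported features,

$$J_N=\{i:\mathbb P(i\in S_K(\mathbf x))>1/N\}.$$

The reporting probabilities sum to $K$, so $|J_N|\le NK$.

### 3.2 Locality is governed by the survival of rare events

Let $Th(X)=\mathbb E[h(Z)\mid X]$ and $T_n=T^{\otimes n}$. Define

$$\omega(\tau)=\sup\big\{\|\mathbf 1_AT_nh\|^2:\ n\ge1,\ \|h\|\le1,\ A\text{ an input event with }\mathbb P(A)\le\tau\big\}.$$

This measures how well a rare property of the input can be recognized from one perturbed sample. It involves no regression, yet it nearly determines the profile (see Appendix B.2).

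**Theorem 3.1.** *For every $\delta\in(0,1)$ and $N\ge1$,*

$$c\,\omega\big(1/(16N)\big)\le\Lambda(N)\le C_\delta\,\omega(1/N)^{1-\delta}.$$

### 3.3 One feature determines the decay

The supremum defining $\omega$ ranges over all dimensions. The next theorem reduces it to a single feature (see Appendix B.3). Define the maximal correlation and the hypercontractivity exponent by

$$\rho=\sup\{\|Th\|:\mathbb Eh=0,\ \|h\|\le1\},$$

$$\gamma=\sup\{1-2/r:\ r\ge2,\ \|Th\|_r\le\|h\|\text{ for all }h\}.$$

**Theorem 3.2.**

1. *$\Lambda(N)\to0$ if and only if $\rho<1$ and the family $\{(Th)^2:\|h\|\le1\}$ is uniformly integrable.*
2. *In all cases, $\Lambda(N)=N^{-\gamma+o(1)}$ as $N\to\infty$.*

Thus if $\gamma>0$, a list of $K\epsilon^{-1/\gamma+o(1)}$ features suffices for every model, and this exponent is optimal. If $\gamma=0$, no bound of the form $K\cdot\mathrm{poly}(1/\epsilon)$ holds.

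## 4 Locality of the GLIME samplers

### 4.1 The four samplers are strictly ordered

The following theorem is proved in Appendix B.4.

**Theorem 4.1.** *Let $X\sim\mathcal N(0,1)$, fix $\sigma>0$, and let $N\to\infty$.*

1. *For GLIME-Gauss, $\gamma=\sigma^2/(2+\sigma^2)$. Uniformly in $K\ge1$,*
$$\Lambda_K(N)\asymp N^{-\gamma}(\log N)^{(1+\gamma)/2}.$$
2. *Every non-Gaussian additive sampler has $\gamma<\sigma^2/(2+\sigma^2)$. For GLIME-Laplace, also $\gamma>0$.*
3. *For GLIME-Uniform, $\Lambda(N)\asymp(\log N)^{-1/2}$.*
4. *For GLIME-Binomial, $\Lambda_K(N)\ge p(1-p)/e$ for all $K$ and $N$.*

**Equal variance does not give equal locality.** Under Gaussian or Laplace noise, an extreme value of $z_i$ may be largely due to the noise. Under bounded noise it certifies that $x_i$ is extreme. Under masking, an extreme value passes through unchanged with probability $p$. These differences produce the polynomial, logarithmic and constant profiles.

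### 4.2 GLIME-Gauss has short lists on dependent data

A law $\mu$ on $\mathbb R^d$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\ell)$ if

$$\mathrm{Ent}_\mu(g^2)\le2\ell\int|\nabla g|^2\,d\mu$$

for all smooth $g$, where $\mathrm{Ent}(u)=\mathbb E[u\log u]-\mathbb Eu\log\mathbb Eu$. Examples include $\ell^{-1}$-strongly log-concave laws and outputs of $\sqrt\ell$-Lipschitz generators with standard Gaussian input [4]. The next two results are proved in Appendix B.5.

**Theorem 4.2.** *Suppose the law of $\mathbf x$ satisfies $\mathrm{LSI}(\ell)$, and put $\gamma_\ell=\sigma^2/(2\ell+\sigma^2)$. For every model and all $K,N\ge1$, GLIME-Gauss satisfies*

$$\mathbb E\sum_{i\in S_K(\mathbf x)\setminus J_N}w_i(\mathbf x)^2\le(1+\gamma_\ell\log N)\,N^{-\gamma_\ell}.$$

*Conversely, suppose the features are i.i.d. and $\Lambda(N)\le N^{-\gamma_\ell+o(1)}$ for every $\sigma>0$. Then their law satisfies $\mathrm{LSI}(\ell)$.*

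**Corollary 4.3.** *Suppose the data law satisfies $\mathrm{LSI}(\ell)$. Suppose also that it and $f$ are invariant under a transitive group of feature permutations, such as cyclic translations of an image. Then GLIME-Gauss satisfies*

$$\mathbb E\sum_{i\in S_K(\mathbf x)}w_i(\mathbf x)^2\le\big(1+\gamma_\ell\log(d/K)\big)\,(K/d)^{\gamma_\ell}.$$

*The exponent is attained on Gaussian data.*

The model of Section 2.3 has this symmetry, and LIME's top feature keeps constant expected energy on it in every dimension.

## 5 Related work

**Theory of local explanations.** Garreau and Mardaoui [5] and Tan et al. [2] prove convergence at a fixed input. Agarwal et al. [6] relate SmoothGrad to a Gaussian form of LIME and prove Lipschitz bounds in the input. Locality has been studied through the choice of neighborhood [7, 8], the overlap of neighborhoods [9], and the mass of the region an explanation covers [10]. To our knowledge, none of these works bounds the number of features reported across inputs, or separates the additive samplers of [2].

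**Influences.** Combining hypercontractivity with a decomposition by degree goes back to Kahn, Kalai and Linial [11] and Friedgut [12]. The closest result we know is Lemma 3.1 of Eldan, Wigderson and Wu [13]. It shows that the first-order coefficients of a low-influence Boolean function stay small throughout a random restriction process. Lovett, Wu and Zhang [14] use hypercontractivity to discard rarely used rules of a decision list. These results concern the Boolean cube and assume small influences or small width. Ours assume only that the model is bounded, have matching lower bounds for each sampler, and include samplers for which hypercontractivity fails.

**Small-set expansion.** The link between rare events and hypercontractivity is due to Ahlswede and Gács [15], and our computation of the exponent of $\omega$ is a version of it. We also borrow Witsenhausen's central limit argument [16], Borell's rearrangement theorem [17], Gross's differentiation argument [18], and the notion of a uniformly integrable operator [19]. We add the two-sided connection with attributions, the dimension-free criterion in Theorem 3.2, and the sharp rates.

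## 6 Conclusion

The sampling distribution limits which features GLIME can single out before any model is chosen. For i.i.d. features, a one-feature operator determines whether such a limit exists and what its exponent is. Samplers of equal variance can need lists of polynomial or exponential length in $1/\epsilon$. We have characterized the Laplace exponent and bounded it strictly on both sides, but have not found a closed form for it.

## A More discussions

**Other reporting rules.** The upper bounds on missed energy use only that at most $K$ features are reported and that reporting a feature is an input event. They therefore cover Lasso selection and rankings computed from finitely many samples. Energy is still measured by the population attributions.

**Super-pixels.** The additive rates in Table 1 concern noise on every raw feature. If one offset is added to a whole super-pixel, its internal contrasts can be read exactly from the sample. When these contrasts are random, $\rho=1$, and Theorem 3.2 shows that no dimension-free list exists.

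**Binary features.** For GLIME-Binomial on uniform bits with a separate mask symbol, $TT^*$ is the noise operator with correlation $p$. By the Bonami–Beckner theorem [20], $T$ is an $L^2\to L^r$ contraction exactly when $r\le1+1/p$. Hence $\gamma=1/(1+2e^{1/\sigma^2})$, so on binary data even LIME has short lists.

**Size of the exponents.** At the values $\sigma=0.25,\,0.5,\,1,\,5$ used in [2], the Gaussian exponent is $1/33,\ 1/9,\ 1/3,\ 25/27$. The bounds are informative at moderate $N$ only when the noise is at least comparable to the spread of the data.

## B Proofs

### B.1 Notation and standard facts

Write $D_ig=\mathbb E[\xi_ig(\mathbf z)\mid\mathbf x]$ and $\bar D_ig=\mathbb E[|\xi_i|g(\mathbf z)\mid\mathbf x]$. We omit the index when there is one feature. Thus $w_i=D_if$, and $\|D\|\le1$ by Cauchy–Schwarz.

Let $g=\sum_Ug_U$ be the orthogonal Hoeffding decomposition [20]. The component $g_U$ depends only on the coordinates in $U$ and is centered in each of them. Let $\Pi_k$ project onto the components with $|U|=k$. The functions $T_dg_U$ are orthogonal, and $\|T_dg_U\|\le\rho^{|U|}\|g_U\|$.

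If $i\notin U$, then $D_ig_U=0$. If $i\in U$, then

$$D_ig_U=(D\otimes T^{\otimes(U\setminus\{i\})})g_U,\qquad\|D_ig_U\|\le\rho^{|U|-1}\|g_U\|.\tag{1}$$

For fixed $i$ these functions are orthogonal, since each depends only on $\mathbf x_U$ and is centered in every coordinate of $U\setminus\{i\}$.

We use three further facts.

- **(F1)** For $r\ge2$, a tensor product of linear $L^2\to L^r$ contractions is an $L^2\to L^r$ contraction. This follows from Minkowski's integral inequality.
- **(F2)** For $r\ge2$, a constant $a$ and a centered $h$, we have $\|a+h\|_r^2\le a^2+(r-1)\|h\|_r^2$ [4, Section 6.2].
- **(F3)** Let $\mathbf x,\mathbf x'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $\varrho\ge0$. Among sets $A,B$ of given Gaussian measures, $\mathbb P(\mathbf x\in A,\mathbf x'\in B)$ is maximized by half-spaces with the same normal [17].

### B.2 Proof of Theorem 3.1

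Let $\epsilon_k$ be the supremum of $\|\mathbf 1_AD_ig\|$ over all $d$ and $i$, all input events with $\mathbb P(A)\le1/N$, and all $g=\sum_{U\ni i,\,|U|=k}g_U$ with $\|g\|\le1$. By (1), $\epsilon_k\le\rho^{k-1}$.

**Lemma B.1.** $\Lambda(N)\le\frac14\sum_{k\ge1}k\epsilon_k^2$.

*Proof.* Put $f_{i,k}=\sum_{U\ni i,\,|U|=k}f_U$. For $i\notin J_N$, the event $A_i=\{i\in S_K(\mathbf x)\}$ has probability at most $1/N$. Hence

$$\|\mathbf 1_{A_i}w_i\|^2\le\Big(\sum_k\epsilon_k\|f_{i,k}\|\Big)^2\le\Big(\sum_kk\epsilon_k^2\Big)\sum_k\frac{\|f_{i,k}\|^2}{k}.$$

Sum over $i\notin J_N$ and use $\sum_{i,k}\|f_{i,k}\|^2/k=\operatorname{Var}f\le1/4$. ∎

The next lemma turns a test function into a bounded model.

**Lemma B.2.** *Let $h$ be a bounded centered function of $n$ features with $\|h\|\le1$. Let $A$ be an input event on these features with $\mathbb P(A)\le1/(16N)$. Then*

$$\sqrt{\Lambda_K(N)}\ge\tfrac18\|\mathbf 1_AD_1h\|-(NK)^{-1/2}\|\mathbf 1_A\bar D_1(h^2)\|.$$

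*Proof.* Take $M=\lceil2NK\rceil$ independent blocks of $n$ features, and set

$$f(\mathbf z)=\frac12+\frac12\sin\Big(M^{-1/2}\sum_{j=1}^Mh(\mathbf z^{(j)})\Big).$$

Let $\mathcal E$ be the expected energy of the top $K$ features. By symmetry, each block contributes $\mathcal E/M$. A list of at most $NK$ features misses at least half the blocks, so $\Lambda_K(N)\ge\mathcal E/2$.

Let $A_j$ be the copy of $A$ in block $j$, with independent auxiliary randomness. Let $G_j$ be the event that fewer than $K$ of the events $A_l$, $l\ne j$, occur. Markov's inequality gives

$$\mathbb P(G_j^c)\le(M-1)\mathbb P(A)/K\le1/8.$$

At most $K$ of the events $A_j\cap G_j$ occur together. Therefore $\mathcal E\ge M\|\mathbf 1_{A_1\cap G_1}w_1\|^2$, where $w_1$ is the attribution of the first feature of block 1.

Put $V=M^{-1/2}\sum_{j\ge2}h(\mathbf z^{(j)})$ and $\chi=\mathbb E[\cos V\mid\mathbf x]$. We have $\mathbb E[\xi_1\sin V\mid\mathbf x]=0$ and $|\sin(V+u)-\sin V-u\cos V|\le u^2/2$. It follows that

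$$\big|2\sqrt M\,w_1-\chi D_1h\big|\le\frac{\bar D_1(h^2)}{2\sqrt M}.$$

The variable $\mathbf 1_{G_1}\chi$ is independent of block 1. Its mean is at least $1-\mathbb EV^2/2-1/8\ge3/8$, and so is its $L^2$ norm. Thus

$$\sqrt{\mathcal E}\ge\frac3{16}\|\mathbf 1_AD_1h\|-\frac1{4\sqrt M}\|\mathbf 1_A\bar D_1(h^2)\|.$$

Dividing by $\sqrt2$ gives the claim. ∎

**Lower bound.** Since $\xi$ is a nonzero function of $(X,Z)$, it is not orthogonal to all bounded products $a(X)\phi(Z)$. Hence $D\phi\ne0$ for some bounded $\phi$. As $D1=0$, we may take $\phi$ centered and of unit norm.

Take a bounded $h_0$ with $\|h_0\|\le1$ and an input event $A$ with $\mathbb P(A)\le1/(16N)$, both on $n$ features. Add a new first feature and let $h=\phi\otimes h_0$. Then

$$\|\mathbf 1_AD_1h\|=\|D\phi\|\,\|\mathbf 1_AT_nh_0\|.$$

Let $K\to\infty$ in Lemma B.2, and then take the supremum over $n,h_0,A$. Bounded functions are dense in $L^2$, so $\Lambda(N)\ge\|D\phi\|^2\,\omega(1/(16N))/64$.

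**Upper bound when $\rho<1$.** Write $\omega=\omega(1/N)$. For every $R>0$,

$$|D_ig|\le R\,T_d|g|+\|\xi\mathbf 1_{|\xi|>R}\|\,(T_dg^2)^{1/2}.$$

Take $R=\omega^{-\delta}$. Since $\xi$ has all moments, $\epsilon_k\le C_\delta\omega^{1/2-\delta}$. A weighted geometric mean with $\epsilon_k\le\rho^{k-1}$ gives

$$\epsilon_k^2\le C_\delta\,\rho^{2\delta(k-1)}\omega^{1-3\delta}.$$

Apply Lemma B.1 and replace $\delta$ by $\delta/3$.

**Upper bound when $\rho=1$.** There are standardized functions of $X$ and of $Z$ with correlation arbitrarily close to one. Their normalized sums $(G_n,H_n)$ converge in law to a Gaussian pair with the same correlation.

Fix $t$ with Gaussian tail probability below $\tau$. Take $A=\{G_n>t\}$, $B=\{H_n>t\}$ and $h=\mathbf 1_B/\sqrt{\mathbb P(B)}$. Cauchy–Schwarz gives

$$\|\mathbf 1_AT_nh\|\ge\frac{\mathbb P(A\cap B)}{\sqrt{\mathbb P(A)\mathbb P(B)}}.\tag{2}$$

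The right side can be made arbitrarily close to one. Hence $\omega\equiv1$, and the upper bound follows from $\Lambda\le1/4$. ∎

### B.3 Proof of Theorem 3.2

By Theorem 3.1, it suffices to prove the corresponding statements for $\omega(\tau)$ as $\tau\to0$.

**Part 1, necessity.** We have just shown that $\rho=1$ forces $\omega\equiv1$. If uniform integrability fails, the case $n=1$ already keeps $\omega$ bounded away from zero.

**Part 1, sufficiency.** Call a family of $L^2$ contractions *tame* if for every $\delta>0$ there is $R$ such that

$$\big\|(|Sg|-R\|g\|)_+\big\|\le\delta\|g\|$$

for every $S$ in the family and every square-integrable $g$ with values in a separable Hilbert space. Here $|\cdot|$ is the Hilbert norm. Tameness implies

$$\|\mathbf 1_ASg\|\le\big(R\sqrt{\mathbb P(A)}+\delta\big)\|g\|.\tag{3}$$

The operator $T$ is tame, by uniform integrability and the inequality $|Tg|\le T|g|$.

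*Step 1: the family $\{T_n\Pi_1\}_{n\ge1}$ is tame.* We may assume $g=\sum_jg_j(z_j)$ with each $g_j$ centered. Truncate $Tg_j$ radially at $R\|g_j\|$ and recenter. This gives $Tg_j=b_j+e_j$, where both terms are centered functions of $x_j$, with $|b_j|\le2R\|g_j\|$ and $\|e_j\|\le\delta\|g_j\|$. Independence yields

$$\Big\|\sum_je_j\Big\|\le\delta\|g\|,\qquad\mathbb E\Big|\sum_jb_j\Big|^4\le3(2R\|g\|)^4.$$

Since $\|(|b|-a)_+\|\le\|b\|_4^2/a$ for every $a>0$, the claim follows.

*Step 2: tensor products of two tame families form a tame family.* Let $u(x_1)$ be the $L^2$ norm of $(S_1\otimes I)g(x_1,\cdot)$ in its second variable. Tameness of $S_2$, applied for each $x_1$, gives

$$|(S_1\otimes S_2)g|\le Ru+e_2,\qquad\|e_2\|\le\delta\|u\|\le\delta\|g\|.$$

Now view $g$ as a Hilbert-valued function of its first variable. Tameness of $S_1$ gives $u\le R'\|g\|+e_1$ with $\|e_1\|\le(\delta/R)\|g\|$. The excess of $|(S_1\otimes S_2)g|$ over $RR'\|g\|$ therefore has norm at most $2\delta\|g\|$.

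*Step 3: all degrees.* Fix $k\ge1$ and color the $n$ coordinates independently and uniformly with $k$ colors. Apply the operator of Step 1 to each color class, using the zero operator for an empty class. By Step 2, the resulting tensor products form a tame family.

Such a product keeps exactly the components $T_ng_U$ for which $U$ has one coordinate of each color. Its average over colorings is $(k!/k^k)\,T_n\Pi_k$. By (3) and the triangle inequality, $\|\mathbf 1_AT_n\Pi_k\|\to0$ as $\mathbb P(A)\to0$, uniformly in $n$ and $A$. The same is clear for degree zero.

The degrees above $k$ together contribute operator norm at most $\rho^{k+1}$. Hence $\limsup_{\tau\to0}\omega(\tau)\le\rho^{2k+2}$ for every $k$, which proves Part 1.

**Part 2.** If $T$ is an $L^2\to L^r$ contraction, then (F1) and Hölder's inequality give $\omega(\tau)\le\tau^{1-2/r}$.

Suppose it is not. Then there are $h\ge0$ with $\|h\|=1$ and a simple function $0\le u\le Th$ with $\|u\|_r>1$. The function $u^{\otimes n}$ takes polynomially many values, while its $r$-th moment grows exponentially. So for some $n$, a level set $A=\{u^{\otimes n}=\lambda\}$ has probability $\alpha$ with $\lambda^r\alpha>1$. Consequently,

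$$1\ge\|\mathbf 1_AT_nh^{\otimes n}\|^2\ge\lambda^2\alpha>\alpha^{1-2/r}.$$

In particular $\alpha<1$. Tensor powers give $\omega(\alpha^k)\ge\alpha^{k(1-2/r)}$, and monotonicity gives $\omega(\tau)\ge c_r\tau^{1-2/r}$.

Let $1-2/r$ approach $\gamma$ from both sides, taking $r=2$ for the upper bound when $\gamma=0$. When $\gamma=1$, use the lower bound $\omega(\tau)\ge\tau$, which comes from $h=1$. ∎

### B.4 Proof of Theorem 4.1

Part 4 follows from Section 2.3 by letting $d\to\infty$. Below, $\pi$ denotes the density of $Z$.

**Part 1, upper bound.** Put $\gamma_0=\sigma^2/(2+\sigma^2)$, and define $t$ by $\mathbb P(X>t)=1/N$. We first show that

$$\omega(1/N)\le Ct^{-1}e^{-\gamma_0t^2/2},\tag{4}$$

with $C$ locally bounded in $\sigma>0$.

Gaussian measure has no atoms, so it suffices to consider events $A$ determined by $\mathbf x$. By duality, $\|\mathbf 1_AT_n\|^2$ is the supremum of $\langle g,T_nT_n^*g\rangle$ over unit-norm $g\ge0$ supported on $A$. This inner product equals $\mathbb E[g(\mathbf x)g(\mathbf x')]$ for Gaussian vectors of correlation $\varrho=1/(1+\sigma^2)$. Applying (F3) to the level sets of $g$ reduces the problem to $n=1$ and $A=(t,\infty)$.

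After conjugation to Lebesgue measure, $TT^*$ has kernel

$$C\exp\Big(-\frac{(1+\varrho^2)(x^2+x'^2)-4\varrho xx'}{4(1-\varrho^2)}\Big)\le Ce^{-\gamma_0(x^2+x'^2)/4},$$

where we used $\gamma_0=(1-\varrho)/(1+\varrho)$. Its norm on $(t,\infty)$ is at most $C\int_t^\infty e^{-\gamma_0x^2/2}dx$, which proves (4).

Next, split the noise as $\boldsymbol\xi=\sqrt{1-\eta}\,\mathbf G+\sqrt\eta\,\mathbf G'$, with independent standard Gaussian vectors. Set

$$\mathbf u=\mathbf x+\sigma\sqrt{1-\eta}\,\mathbf G,\qquad v_i(\mathbf u)=\mathbb E[G_i'f(\mathbf z)\mid\mathbf u].$$

The identity $\mathbb E[\mathbf G'\mid\boldsymbol\xi]=\sqrt\eta\,\boldsymbol\xi$ and Bessel's inequality give

$$w_i=\eta^{-1/2}\,\mathbb E[v_i(\mathbf u)\mid\mathbf x],\qquad\sum_iv_i^2\le\tfrac14.\tag{5}$$

The list $J_N$ therefore misses at most $\omega'(1/N)/(4\eta)$, where $\omega'$ corresponds to noise variance $(1-\eta)\sigma^2$. The exponent in (4) for this variance is at least $(1-\eta)\gamma_0$. Taking $\eta=t^{-2}$ and using $e^{-t^2/2}\asymp t/N$, we obtain

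$$\Lambda(N)\le Cte^{-\gamma_0t^2/2}\asymp N^{-\gamma_0}(\log N)^{(1+\gamma_0)/2}.$$

**Part 1, lower bound.** Now define $t$ by $\mathbb P(X>t)=1/(16N)$. Set

$$A=\{t<X<t+1\},\qquad b=(1+\gamma_0)t,\qquad h=\pi^{-1/2}\mathbf 1_{[b,b+1]}.$$

Then $\|h\|=1$, and

$$Dh(x)=\int_b^{b+1}\frac{z-x}{\sigma^2}\,\varphi\Big(\frac{z-x}\sigma\Big)\,\pi(z)^{-1/2}\,dz.$$

The function $v\varphi(v)$ decreases for $v\ge1$. So for large $N$ we have $Dh(x)\ge Dh(t)$ on $A$. The quadratic

$$z\mapsto-\frac{(z-t)^2}{2\sigma^2}+\frac{z^2}{4(1+\sigma^2)}$$

attains its maximum $(1-\gamma_0)t^2/4$ at $z=b$, and its curvature does not depend on $t$. Thus $Dh\ge ct\,e^{(1-\gamma_0)t^2/4}$ on $A$. Since $\mathbb P(A)\asymp e^{-t^2/2}/t$,

$$\|\mathbf 1_ADh\|^2\ge ct\,e^{-\gamma_0t^2/2}.$$

Apply Lemma B.2 to $h_0=h-\mathbb Eh$, which satisfies $Dh_0=Dh$ and $h_0^2\le h^2+1$. On $A$ we have $\bar Dh=Dh\ge1$, and hence $\bar D(h_0^2)\le(\|h\|_\infty+1)Dh$. Finally,

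$$\|h\|_\infty=e^{(1-\gamma_0^2)t^2/4+O(t)}=o(\sqrt N).$$

The error term in the lemma is therefore negligible, uniformly in $K$. This gives the matching lower bound, and Theorem 3.2 identifies $\gamma=\gamma_0$.

**Part 2, strict inequality.** Suppose $T$ is an $L^2\to L^r$ contraction. For bounded centered $h$, expand $\|1+\varepsilon Th\|_r\le\|1+\varepsilon h\|$ to second order in $\varepsilon$. This gives $(r-1)\rho^2\le1$. Hence $\gamma\le(1-\rho^2)/(1+\rho^2)$.

Comparison with the best linear predictor gives

$$\rho^2\ge\|\mathbb E[X\mid Z]\|^2\ge\frac1{1+\sigma^2}.$$

Equality throughout requires $\mathbb E[X\mid Z]=Z/(1+\sigma^2)$. Let $\psi$ be the characteristic function of $Z$. Gaussian integration by parts gives $\mathbb E[Xe^{iuZ}]=iu\psi(u)$, so equality would force $\psi'(u)=-(1+\sigma^2)u\psi(u)$. Then $Z$, and hence $\xi$, would be Gaussian. For every other noise, $\gamma<\sigma^2/(2+\sigma^2)$.

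**Part 2, Laplace noise.** Put $a=\sqrt2/\sigma$. By the triangle inequality, the conditional densities satisfy $e^{-a|x|}\le\pi(z\mid x)/\pi(z\mid0)\le e^{a|x|}$. Averaging over $X$ shows that $\pi(z)\asymp\pi(z\mid0)$. Thus

$$ce^{-a|x|}\le\frac{\pi(z\mid x)}{\pi(z)}\le Ce^{a|x|}.$$

The upper bound gives $\|Th\|_4\le C\|h\|$. The lower bound gives $\operatorname{Var}(h(Z)\mid X=x)\ge ce^{-a|x|}\operatorname{Var}h(Z)$, and averaging over $x$ shows that $\rho<1$.

For centered $h$ and $2<r<4$, Hölder's inequality now gives $\|Th\|_r\le\rho^{1-\theta}C^\theta\|h\|$, where $\theta=2-4/r$. For $r$ close to 2, this implies $(r-1)\|Th\|_r^2\le\|h\|^2$. By (F2), $T$ is an $L^2\to L^r$ contraction, so $\gamma>0$.

**Part 3, lower bound.** The noise is uniform on $[-s,s]$, where $s=\sqrt3\sigma$. Take $A=\{X>t\}$ and $B=\{Z>t+s\}$, so that $B\subset A$. For large $t$,

$$\mathbb P(B)\ge\mathbb P(X>t+1/t)\,\mathbb P(\sigma\xi>s-1/t)\ge c\,\mathbb P(A)/t.$$

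Inequality (2) gives $\omega(\mathbb P(A))\ge c/t$. Theorem 3.1 then gives $\Lambda(N)\ge c/\sqrt{\log N}$.

**Part 3, upper bound.** We first prove that, for $t\ge1$,

$$\|\mathbf 1_{|X|>t}Th\|\le Ct^{-1/2}\|h\|,\qquad\|\mathbf 1_{|X|\le t}Th\|_\infty\le e^{Ct^2}\|h\|.\tag{6}$$

The second bound follows from Cauchy–Schwarz, because $\pi(z)\ge e^{-Ct^2}$ for $|z|\le t+s$.

For the first bound, we may assume that $t$ is large and, by symmetry, consider only $x>t$. Let $v=x-z+s\in[0,2s]$. Integrating $\varphi$ over $[z-s,\,z-s+1/x]$ gives $\pi(z)\ge c\,\varphi(x-v)/x$. After conjugation to Lebesgue measure, the kernel of $T$ is therefore

$$\frac{\mathbf 1_{0\le v\le2s}}{2s}\sqrt{\frac{\varphi(x)}{\pi(z)}}\le C\sqrt x\,e^{-xv/4}\,\mathbf 1_{0\le v\le2s}.$$

On its support $x\asymp z$, so all row and column integrals are at most $Ct^{-1/2}$. Schur's test proves (6). Since $|Dh|\le\sqrt3\,T|h|$, the same bounds hold for $D$.

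By (6), $T$ is a norm limit of Hilbert–Schmidt operators and is thus compact. If $\rho=1$, a nonzero centered $h$ would attain this norm, giving $h(Z)=Th(X)$ almost surely. The joint density is positive on the strip $|z-x|<s$, so $h$ would be constant. This contradiction shows that $\rho<1$. Also $\rho>0$, by the proof of Part 2.

On centered functions, let $\tilde Th$ be $\mathbf 1_{|X|\le t}Th$ minus its mean. Let $\tilde D=\mathbf 1_{|X|\le t}D$. On centered functions we then have

$$\|\tilde T\|\le\rho,\qquad\|\tilde D\|\le1,\qquad\|T-\tilde T\|+\|D-\tilde D\|\le Ct^{-1/2}.$$

Take $g$ as in the definition of $\epsilon_k$. Obtain $\tilde g$ from $D_ig$ by replacing $D,T$ with $\tilde D,\tilde T$ in (1). The terms for distinct $U$ remain orthogonal, and so do their errors. Replacing one factor at a time gives

$$\|D_ig-\tilde g\|\le Ck\rho^kt^{-1/2}.$$

Set $\lambda=e^{-C_1t^2}$ with $C_1$ a large constant. By (6) and (F2), both $\lambda\tilde D$ and $h\mapsto\mathbb Eh+\lambda\tilde T(h-\mathbb Eh)$ are $L^2\to L^4$ contractions. Use the first in coordinate $i$ and the second in all other coordinates. This tensor product maps $g$ to $\lambda^k\tilde g$, so (F1) gives $\|\tilde g\|_4\le e^{C_1kt^2}$. By Hölder's inequality,

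$$\epsilon_k\le N^{-1/4}e^{C_1kt^2}+Ck\rho^kt^{-1/2}.$$

We choose the truncation level separately for each degree. Write $L=\log N$. For $k\le L/(8C_1)$, take $t^2=L/(8C_1k)$, which gives

$$\epsilon_k\le N^{-1/8}+Ck^{5/4}\rho^kL^{-1/4}.$$

For larger $k$, use $\epsilon_k\le\rho^{k-1}$. Lemma B.1 yields

$$\Lambda(N)\le C\big(L^2N^{-1/4}+L^{-1/2}+N^{-c}\big)\le CL^{-1/2}.$$

This completes the proof. ∎

### B.5 Proof of Theorem 4.2 and Corollary 4.3

Let $\mu$ be the data law, $\mu_s=\mu*\mathcal N(0,sI)$, and $P_sg(\mathbf x)=\mathbb Eg(\mathbf x+\sqrt s\,\mathbf G)$. Tensorization of entropy and the Gaussian log-Sobolev inequality [4, 18] show that $\mu_s$ satisfies $\mathrm{LSI}(\ell+s)$. We use Gross's argument to prove that, for $v>0$,

$$\|P_vg\|_{L^{2+v/\ell}(\mu)}\le\|g\|_{L^2(\mu_v)}.\tag{7}$$

By positivity and approximation, we may assume that $g$ is smooth, bounded above and away from zero, and has bounded derivatives. For $0\le s\le v$, set $g_s=P_{v-s}g$ and $q=q(s)=1+(\ell+v)/(\ell+s)$. The heat equation gives

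$$\frac d{ds}\log\|g_s\|_{L^q(\mu_s)}=\frac{q'\,\mathrm{Ent}_{\mu_s}(g_s^q)+\frac12q^2(q-1)\int g_s^{q-2}|\nabla g_s|^2\,d\mu_s}{q^2\int g_s^q\,d\mu_s}.$$

Here $q'=-(q-1)/(\ell+s)$. Applying $\mathrm{LSI}(\ell+s)$ to $g_s^{q/2}$ shows that the numerator is nonnegative. Comparing $s=0$ with $s=v$ proves (7).

**The upper bound.** The case $N=1$ is trivial. Identity (5) does not use independence of the features. Apply (7) to each $v_i$, with $v=(1-\eta)\sigma^2$ and $r=2+v/\ell$. Since $1-2/r\ge(1-\eta)\gamma_\ell$, Hölder's inequality gives

$$\mathbb E\sum_{i\in S_K(\mathbf x)\setminus J_N}w_i^2\le N^{-(1-2/r)}\sum_i\|w_i\|_r^2\le\frac{N^{-(1-\eta)\gamma_\ell}}{4\eta}.$$

Take $\eta=1/(1+\gamma_\ell\log N)$. Then $N^{\eta\gamma_\ell}\le e<4$, which proves the bound.

**The converse.** Let $\mu$ now be the law of one feature. Theorem 3.2 gives $\gamma\ge\gamma_\ell$ for every $\sigma$. Letting $r\uparrow2+\sigma^2/\ell$ shows that (7) holds for every $v>0$. For $g$ as above, as $v\to0$, the logarithm of the ratio of the left side of (7) to the right side is

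$$\frac v{\int g^2\,d\mu}\Big(\frac{\mathrm{Ent}_\mu(g^2)}{4\ell}-\frac12\int|g'|^2\,d\mu\Big)+o(v).$$

This quantity is nonpositive. Hence $\mathrm{LSI}(\ell)$ holds for such $g$, and in general by approximation.

**The corollary.** By symmetry, every feature is reported with probability $K/d$. With $N=d/K$, the list $J_N$ is empty, and the bound follows.

For sharpness, take standard Gaussian data and $d/K$ large. Use the model from the lower bound of Theorem 4.1(1) with $N=d/(2K)$. It has $d$ blocks of one feature each and is invariant under all permutations. Its expected top-$K$ energy is at least $c\,(K/d)^{\sigma^2/(2+\sigma^2)}$. Rescaling gives the same conclusion for $\mathcal N(0,\ell I)$. ∎
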